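# Contextual Bandits without Optimal-Action Feedback: Statistical and Polynomial-Time Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a contextual bandit learner needs reports from optimal actions when delays depend on rewards and may be infinite. Statistically it does not. For a finite reward class $\mathcal F$ and every $c\in[0,1)$, one learner has regret $O\big((\sqrt{KT\log(e|\mathcal F|)}+W_c)/(1-c)\big)$, where the cutoff $W_c$ involves only suboptimal actions. Computationally it does. For two actions with $d$-dimensional linear means, we give a polynomial-time learner with regret rate $T^{1-\Omega(1/\sqrt d)}$. If Learning with Errors is exponentially hard, every polynomial-time learner has regret at least $T^{1-O(\log\log T/\sqrt d)}/\mathrm{polylog}\,T$. Polynomial hardness already excludes $\mathrm{poly}(d)\,T^{1-\varepsilon}$. In the hard instances the means are exactly linear, every suboptimal pull reports at once, and every optimal pull does so with probability at least $0.99$.

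## 1 Introduction

A service that routes queries among several models may hear promptly about poor routing decisions, while some good ones are never confirmed. The best model changes with the query. Missing reports are then spread over all models, and whether a report is missing can depend on the outcome.

Lancewicki et al. (2021) bound regret under reward-dependent delays using the delay quantiles of all arms. Han (2026) removes the optimal arm from this bound. If each suboptimal arm hides at most a fraction $c<1$ of its gap, Balanced Historical Optimism (BHO) is efficient and has logarithmic regret without any optimal-arm report. At $c=1$ learning is impossible. Neither paper has contexts. With contexts there is a new obstacle: filling missing rewards with one preserves the best action, but it takes the means outside the reward model.

Put $\alpha=1-c$. Theorem 1 shows that this obstacle is not statistical. For linear means it gives
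$$R_T=O\big((\sqrt{KdT\log(eT)}+W_c)/\alpha\big)$$
with unrestricted optimal-action delays, in time $T^{O(d)}$.

Our main result determines, up to a $\log\log T$ factor in the exponent's distance from one, what polynomial time can achieve. Take two actions, let suboptimal pulls report at once, and let $T\ge e^{\sqrt d}$. The worst-case regret attainable in polynomial time lies between
$$T^{\,1-O(\log\log T/\sqrt d)}\qquad\text{and}\qquad O\big(T^{\,1-\Omega(1/\sqrt d)}\big).$$
The upper bound is unconditional (Theorem 2, Corollary 1). The lower bound assumes exponential hardness of Learning with Errors (LWE), and needs only one percent of the optimal action's outcomes to be withheld (Theorem 3). For $d\le T\le e^{\sqrt d}$ it is $T/\mathrm{polylog}\,T$. If the withheld outcomes arrive after a finite delay $D_*$, the lower bound is proportional to $\min\{T,D_*\}$. The optimal action's delay, which Han removed, therefore returns for every efficient contextual learner.

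The efficient learner improves its policy on random polyhedral cells. About $\sqrt d\log(1/\varepsilon)$ cuts isolate contexts where one action beats the current one (Section 4). The lower bound builds an exactly linear instance whose visible feedback is pseudorandom (Section 5).

## 2 Model and Algorithms

### 2.1 Contexts, Reports, and Regret

There are $K\ge2$ actions and a known horizon $T$. The vectors $(X_t,(Y_t(i),D_t(i))_{i\le K})$ are iid, with rewards in $[0,1]$ and delays in $\mathbb N_0\cup\{\infty\}$. Dependence within a round is arbitrary. The learner sees $X_t$ and selects $A_t$. The report $(t,Y_t(A_t))$ arrives at the end of round $t+D_t(A_t)$. Unlike in Han (2026), a report names its round, so it can be matched to its context.

Let $\mu_i(x)=\mathbb E[Y(i)\mid X=x]$, $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Expected regret, and the per-round regret of a policy $p$, are
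$$R_T=\mathbb E\sum_{t\le T}\Delta_{A_t}(X_t),\qquad \mathrm{Reg}(p)=\mathbb E_X\sum_ip(i\mid X)\Delta_i(X).$$
An instance is *linear* if $x=(x_1,\dots,x_K)$ and $\mu_i(x)=\langle\theta,x_i\rangle$, with $\theta$ and all $x_i$ in the unit ball of $\mathbb R^d$. A learner is *polynomial-time* if its total running time is bounded by a fixed polynomial in $d,K,T$ and the input bit length.

We use the contextual form of Han's weighted cutoff. Put
$$b_i(x,h)=\mathbb E[(1-Y(i))\mathbf 1\{D(i)>h\}\mid X=x].$$
Let $W_c$ be the least $h\in\mathbb N_0$ such that, almost surely, $b_i(X,h)\le c\Delta_i(X)$ whenever $\Delta_i(X)>0$. Set $W_c=\infty$ if there is no such $h$. Nothing is required of an action in contexts where it is optimal.

The *completed reward with window $h$* is $\widetilde Y=1-(1-Y)\mathbf 1\{D\le h\}$. It is known $h$ rounds after the pull, and its mean is $\nu_i(x)=\mu_i(x)+b_i(x,h)\in[0,1]$. For $h\ge W_c$, almost surely,
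$$\nu_i\ge\mu_i\ \text{ for all }i,\qquad \nu_i\le\mu_i+c\Delta_i\ \text{ if }\Delta_i>0.\tag{1}$$

### 2.2 Replayed Swaps

Replayed Swaps (RS) receives a finite class $\mathcal F$ of candidate mean functions and a tolerance $\xi\ge0$. Put $\ell=\log(e|\mathcal F|)$ and $S_f(x)=\{i:f_i(x)\ge\max_jf_j(x)-2\xi\}$.

**Algorithm 1 (RS).** Let $p_0$ be uniform. In epoch $m=0,1,\dots$, set $n_m=2^m$ and $\gamma=\gamma_m=\min\{1/6,\sqrt{\ell/(3Kn_m)}\}$.

1. Play $p_m$ for $2n_m$ rounds. Complete the first $n_m$ pulls with window $n_m$, and index them by $s$.
2. Let $j_f(x)$ maximize $p_m(\cdot\mid x)$ over $S_f(x)$. Set $w_1(f)=1$ for all $f$.
3. For $s=1,\dots,n_m$, consider the chain on actions that draws $f\propto w_s$, stays put if the current action is in $S_f(x)$, and otherwise moves to $j_f(x)$. Let $q_s(\cdot\mid x)$ be its stationary law of least Euclidean norm. At $x=X_s$, put
$$g_s(i)=\frac{\widetilde Y_s\mathbf 1\{A_s=i\}}{p_m(i\mid x)+\gamma}+\frac{6\gamma}{q_s(i\mid x)+\gamma},\qquad z_s(f)=\sum_{i\notin S_f(x)}q_s(i\mid x)\,[g_s(j_f(x))-g_s(i)],$$
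and update $w_{s+1}(f)=w_s(f)(1+\gamma z_s(f)/4)$.
4. Set $p_{m+1}=q_s$ for a uniformly random $s\le n_m$.

### 2.3 Random-Cell Search

Random-Cell Search (RCS) applies to linear instances. It receives $\delta\in(0,1/(64K)]$ and an integer $J\ge1$. Put
$$\kappa=\frac1{4\pi\sqrt{d+1}},\qquad k=\Big\lceil\frac{4\log(1/\delta)}\kappa\Big\rceil,\qquad\zeta=16^{-Jk},\qquad n=\zeta^{-5}.\tag{2}$$

Given vectors $v_s\in\mathbb R^{d+1}$ and positive weights $w_s$, for $s\in I$, let
$$H(w)=\sum_{s\in I}v_sv_s^\top/w_s,\qquad\Phi_s(w)=\big(v_s^\top H(w)^+v_s\big)^{1/2},$$
where $^+$ denotes the pseudoinverse. A *cut* starts from $w=\mathbf 1$ and iterates $w\leftarrow\Phi(w)$ until
$$w_s/2\le\Phi_s(w)\le2w_s\quad\text{for all }s\in I.\tag{3}$$
It then draws $g\sim\mathcal N(0,H(w)^+)$ and keeps in $I$ the indices with $\langle g,v_s\rangle>0$. For empty $I$, take $g=0$. Appendix B shows that the iteration ends quickly.

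A *random rule* for a deterministic policy $\pi$ and contexts $X_1,\dots,X_n$ is drawn as follows. Choose $i\in[K]$ and $J'\in[J]$ uniformly, and set $I=\{s:\pi(X_s)=i\}$. In each of $J'$ stages, choose $j\in[K]$ uniformly and apply $k$ successive cuts with $v_s=(X_{s,j}-X_{s,i},1)$. The rule's *cell* consists of the contexts with $\pi(x)=i$ that satisfy all the drawn inequalities $\langle g,(x_j-x_i,1)\rangle>0$. The rule changes $\pi$ on its cell to the last $j$.

**Algorithm 2 (RCS).** Play uniformly for $n$ rounds. At the end of each round $t=n,2n,4n,\dots$:

1. Complete the first $n$ pulls with window $t-n$, and put $\widehat V(\pi)=\frac Kn\sum_{s\le n}\widetilde Y_s\mathbf 1\{A_s=\pi(X_s)\}$.
2. Start from $\pi\equiv1$. Draw random rules, accepting each one that raises $\widehat V$ by at least $\zeta/2$. Stop after $\zeta^{-2}$ consecutive rejections.
3. Play $\pi$ through round $2t$.

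## 3 Guarantees from Suboptimal-Action Cutoffs

**Theorem 1 (square-root regret without optimal-action reports).** Suppose some $f\in\mathcal F$ has $|f_i(x)-\mu_i(x)|\le\xi$ for all $x,i$. For every $c\in[0,1)$, RS satisfies
$$R_T\le\frac{200\sqrt{KT\ell}+20W_c+8\xi T}{\alpha}.$$

The proof is in Appendix A. RS receives neither $c$ nor $W_c$, and ties between optimal actions are allowed. Even without contexts, $\sqrt{KT}/\alpha$ and $W_c$ are necessary up to clipping at $T$, and $c=1$ forces linear regret (Han, 2026, Theorems 5–6 and Proposition D.1). Round labels add no information in those constructions.

For linear instances, a $\xi$-net of the unit ball has at most $(3/\xi)^d$ points. Taking $\xi=1/T$ gives the bound in Section 1. A net of size $T$ gives only the rate $T^{1-1/d}$.

**Theorem 2 (polynomial-time regret).** RCS is polynomial-time. Fix a linear instance and $c\in[0,1)$. If $K=2$, or $c=0$, or $J\ge8\alpha^{-1}\log(1/\delta)$, then
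$$R_T\le\frac{128K\delta T}\alpha+2W_c+2\delta^{-1000J\sqrt d}.$$

**Corollary 1 (regret exponent).** One polynomial-time learner satisfies
$$R_T\le\frac{130K}\alpha\,T^{\,1-1/(2000\sqrt d)}+2W_c$$
for $K=2$ and every $c<1$, and for $c=0$ and every $K$.

To see this, take $J=1$ and $\delta=T^{-1/(2000\sqrt d)}$. The bound is trivial if $\delta>1/(64K)$.

For general $K$ and known $c$, Theorem 2 gives average regret $\varepsilon$ once $T$ exceeds $\exp\big(O(\alpha^{-1}\sqrt d\log^2\frac K{\alpha\varepsilon})\big)+O(W_c/\varepsilon)$.

**Table 1.** Results under reward-dependent delays, with constants omitted. In the first row, $D$ and $D_*$ are suboptimal and optimal delay quantiles.

| Result | Setting | Regret | Optimal action's delay |
|---|---|---|---|
| Lancewicki et al. (2021) | No contexts | $\sum_i\frac{\log T}{\Delta_i}+(D+D_*)\log K$ | Paid |
| Han (2026) | No contexts | $\sum_i\frac{\log KT}{\alpha^2\Delta_i}+\frac{W_c\log^2(e+W_c)}\alpha$ | Unrestricted |
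| Schlisselberg et al. (2026) | Linear, fixed actions | Delay term $\widetilde O(\sqrt d\max_i\mathbb ED(i))$ | Paid |
| Theorem 1 | Contexts, any finite class | $(\sqrt{KT\ell}+W_c)/\alpha$ | Unrestricted |
| Corollary 1 | Linear, $K=2$, polynomial time | $T^{1-\Omega(1/\sqrt d)}/\alpha+W_c$ | Unrestricted |
| Theorem 3(ii), lower bound | Linear, $K=2$, polynomial time | $T^{1-O(\log\log T/\sqrt d)}/\mathrm{polylog}\,T$ | Zero with probability $\ge0.99$ |

## 4 One Cell per Improvement

Fix $\vartheta\in\mathbb R^{d+1}$ and let $u_s=\langle\vartheta,v_s\rangle$. Write $P(I)=\sum_{s\in I}\max\{u_s,0\}$ and $Q(I)=\sum_{s\in I}\max\{-u_s,0\}$. Cuts do not depend on $\vartheta$. Nevertheless, each cut can reduce $\log(Q/P)$ by order $1/\sqrt d$, at a constant-factor cost in mass and probability.

**Lemma 1 (purification).** If $P(I_0)>0$ and $k$ cuts turn $I_0$ into $I_k$, then with probability at least $4^{-k-1}$,
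$$P(I_k)\ge4^{-k-1}P(I_0),\qquad\frac{Q(I_k)}{P(I_k)}\le2e^{-\kappa k}\frac{Q(I_0)}{P(I_0)}.\tag{4}$$

**Proof.** Consider one cut that takes $(P,Q)$, with $P>0$, to $(P',Q')$. Put $\sigma^2=\vartheta^\top H\vartheta=\sum_su_s^2/w_s>0$. Since $\sum_s\Phi_s^2/w_s=\operatorname{tr}(H^+H)\le d+1$, condition (3) gives $\sum_sw_s\le4(d+1)$. By Cauchy–Schwarz,
$$P+Q\le2\sigma\sqrt{d+1}.$$

The centered Gaussians $\langle g,v_s\rangle$ and $\langle g,H\vartheta\rangle$ have variances $\Phi_s^2$ and $\sigma^2$, and covariance $u_s$. The event $L=\{\langle g,H\vartheta\rangle>0\}$ has probability $1/2$. Given $L$, index $s$ is kept with probability $\frac12+\frac1\pi\arcsin\frac{u_s}{\Phi_s\sigma}$. Hence
$$\mathbb E[P'\mid L]=P/2+a_+,\qquad\mathbb E[Q'\mid L]=Q/2-a_-,$$
where $0\le a_+\le P/2$, $0\le a_-\le Q/2$, and
$$a_++a_-\ge\frac1{\pi\sigma}\sum_s\frac{u_s^2}{\Phi_s}\ge\frac\sigma{2\pi}\ge\kappa(P+Q).$$
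For $Q>0$ this gives
$$\frac{\mathbb E[Q'\mid L]}{\mathbb E[P'\mid L]}=\frac QP\cdot\frac{1-2a_-/Q}{1+2a_+/P}\le\frac QP\,e^{-a_-/Q-a_+/P}\le e^{-\kappa}\frac QP.\tag{5}$$
The outer inequality also holds for $Q=0$.

Now reweight the law of each cut by the density $2\cdot\mathbf 1_LP'/\mathbb E[P'\mid L]$, which is at most $4P'/P$. Under the new law $P'>0$, and the mean of $Q'/P'$ is at most the left side of (5). Iterate and apply Markov's inequality. The event $\mathcal E$ that $P(I_k)>0$ and the second inequality of (4) holds then has reweighted probability at least $1/2$.

The densities multiply to at most $4^k\rho$, where $\rho=P(I_k)/P(I_0)\le1$. Under the original law, therefore,
$$\tfrac12\le4^k\,\mathbb E[\rho\mathbf 1_{\mathcal E}]\le\tfrac14+4^k\Pr(\mathcal E,\ \rho\ge4^{-k-1}).\qquad\square$$

Completion can reverse the order of two suboptimal actions. Finding a cell where $j$ beats $i$ is thus not enough when $c>0$ and $K>2$. The later stages raise the gap level until $j$ is nearly best.

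**Lemma 2 (one cell per improvement).** Assume the conditions of Theorem 2, and that (1) holds at $X_1,\dots,X_n$. Put $\varepsilon=64K\delta/\alpha$ and $\overline V(\pi)=\frac1n\sum_s\nu_{\pi(X_s)}(X_s)$. If $\frac1n\sum_s\Delta_{\pi(X_s)}(X_s)>\varepsilon$, then a random rule raises $\overline V$ by at least $\zeta$ with probability at least $\zeta$.

**Proof.** By (2), $2^{-k}\le e^{-\kappa k}\le\delta^4$. Let $\tau_r=(\varepsilon/2)(1+\alpha/4)^r$, so that $\alpha\tau_r/4\ge8K\delta$.

The policy has gap above $\tau_0$ on at least $\varepsilon n/2$ indices. Some action $i$ is played on at least $\delta n$ of them. Fix this $i$. Call a nonempty set $I$ *$r$-heavy* if $\Delta_i(X_s)>\tau_r$ for at least $\delta|I|$ of its indices. The starting set $\{s:\pi(X_s)=i\}$ is $0$-heavy and has size at least $\delta n$.

Suppose a stage starts from an $r$-heavy $I$. Some $j$ has $\mu_j-\mu_i>\tau_r$ on at least $\delta|I|/K$ indices. The quantity
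$$u_s=\mu_j(X_s)-\mu_i(X_s)-(1-\alpha/4)\tau_r\in[-2,1]$$
is linear in $v_s$, with $P(I)\ge8\delta^2|I|$ and $Q(I)\le2|I|$. By Lemma 1, with probability at least $4^{-k-1}/K\ge8^{-k}$, the stage picks this $j$ and ends at a set $I'$ with
$$|I'|\ge P(I')\ge8^{-k}|I|,\qquad Q(I')\le\delta^2|I'|.$$
An index with $\mu_j-\mu_i\le(1-\alpha/2)\tau_r$ contributes at least $\delta$ to $Q(I')$. So all but $\delta|I'|$ indices of $I'$ satisfy
$$\mu_j-\mu_i>(1-\alpha/2)\tau_r.\tag{6}$$
Action $i$ is suboptimal at these indices, and (1) gives $\nu_j-\nu_i\ge\mu_j-\mu_i-c\Delta_i$. There are three cases.

- If $K=2$ or $c=0$, then (6) implies $\nu_j-\nu_i\ge\alpha(\mu_j-\mu_i)\ge8K\delta$. We stop.
- Otherwise, suppose $I'$ is not $(r+1)$-heavy. Then all but $2\delta|I'|$ indices have $\nu_j-\nu_i\ge\tau_r[1-\alpha/2-(1-\alpha)(1+\alpha/4)]\ge8K\delta$. We stop.
- In the remaining case, continue from the $(r+1)$-heavy set $I'$.

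In the last two cases the condition on $J$ gives $\tau_J\ge1$, so no set is $J$-heavy. We therefore always stop within $J$ stages.

At the stopping stage,
$$\sum_{s\in I'}(\nu_j-\nu_i)(X_s)\ge|I'|\,[8K\delta(1-2\delta)-2\delta]\ge\delta|I'|.$$
The gain in $\overline V$ is thus at least $\delta^28^{-Jk}\ge\zeta$. We may view the rule as running all $J$ stages and then keeping the first $J'$. The probability that it picks $i$, succeeds in each required stage, and keeps the right number of stages is at least $8^{-Jk}/(KJ)\ge\zeta$. $\square$

Appendix B completes the proof of Theorem 2 by uniform convergence.

## 5 Computational Limits

For an integer $N$, let $q$ be the least prime at least $N^4$. Let $\chi$ be the law of an $\mathcal N(0,N)$ variable rounded to the nearest integer. Draw a secret $s\sim\chi^N$. An *LWE sample* is $(a,\langle a,s\rangle+e\bmod q)$, with fresh independent $a$ uniform in $\mathbb Z_q^N$ and $e\sim\chi$. A *distinguisher* is a randomized circuit whose acceptance probabilities on LWE samples and on uniform pairs differ by at least $1/2$.

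**Assumption P.** For each $p$ and all large $N$, no distinguisher has size at most $N^p$.

**Assumption E.** For some $\beta_0>0$ and all large $N$, no distinguisher has size at most $2^{\beta_0N}$.

Assumption P follows from the corresponding quantum hardness of approximating worst-case lattice problems within polynomial factors (Regev, 2009; Applebaum et al., 2009). Assumption E is consistent with the best known attacks.

For $D_*\in\{1,2,\dots,\infty\}$, let $\mathcal L(d,D_*)$ contain the two-action linear instances with binary rewards and delays in $\{0,D_*\}$ such that, in every context:

- a suboptimal action has delay zero surely;
- an optimal action has delay zero with probability at least $0.99$.

All these instances have $W_0=0$. RS has regret $O(\sqrt{dT\log(eT)})$ on them, for every $D_*$.

**Theorem 3 (efficient learners need optimal-action feedback).** Fix any polynomial-time learner.

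(i) Under Assumption P, for each $p$, all large $d$, all $T\le d^p$ and all $D_*$,
$$\sup_{\mathcal L(d,D_*)}R_T\ge d^{-19}\min\{T,D_*\}.$$

(ii) Under Assumption E, there is a constant $C$ such that, for $d\ge11$, $T\ge\max\{d,C\}$ and all $D_*$,
$$\sup_{\mathcal L(d,D_*)}R_T\ge\frac{\min\{T,D_*\}}{(\log T)^C}\;T^{-C\log\log T/\sqrt d}.$$
Here $C$ depends only on the assumption and the learner's running-time bound.

The proof is in Appendix C. One action has mean $1/2$. The other has a mean that is quadratic in a hidden projection $\langle S,z\rangle$, and it is suboptimal only in a thin slab around $\langle S,z\rangle=0$. An LWE label reveals this projection up to noise and a period. The reduction has three tasks.

First, inside the slab no report may be withheld, so the quadratic mean must be simulated exactly. Squaring the label does this, provided its noise has mean zero and the same variance in every context.

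Second, periodic copies of the slab produce reports with the wrong mean. We randomize the period, so that every copy has some probability of silence. The withheld outcomes then restore the correct mean.

Third, we pack $k$ LWE coordinates into each coordinate of $z$. Hardness can then grow with $T$ at a fixed dimension, which yields the exponent in (ii).

Part (i), with $p$ large, excludes regret $\mathrm{poly}(d)\,T^{1-\varepsilon}$ for every fixed $\varepsilon>0$. Linear least squares is efficient, so part (i) also excludes obtaining such regret by a polynomial-time reduction to regression. Such reductions exist when all rewards are reported (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022).

Reward dependence is essential. Suppose an instance of $\mathcal L(d,D_*)$ has delays independent of rewards given the context. Immediate reports are then unbiased, and they include every round with positive regret. The analysis of Abbasi-Yadkori et al. (2011), applied to those rounds, gives $\widetilde O(d\sqrt T)$ in polynomial time.

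## 6 Related Work

Completion by one is due to Lancewicki et al. (2021). Weighted cutoffs and the threshold $c=1$ are due to Han (2026). Schlisselberg et al. (2026) treat loss-dependent delays for linear bandits with fixed actions, and Levy et al. (2025) treat delayed contextual bandits with general classes. Both sets of bounds charge the delays of optimal pulls. Condition (1) resembles gap-adjusted misspecification (Liu et al., 2023), but it leaves the optimal action's inflation unrestricted. Kosoy and Pathak (2026) prove NP-hardness for variants of robust bandits, mostly through planning. Planning is trivial here.

RS combines the stationary-distribution method of Blum and Mansour (2007), the Prod update (Cesa-Bianchi et al., 2007), and pessimistic implicit exploration (Gabbianelli et al., 2024). Its coverage bonus follows the idea of Agarwal et al. (2014). Our analysis shows that the coverage lost while the window is too short is recovered geometrically.

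Alman et al. (2026) find nearly pure regions for a halfspace in time $2^{\widetilde O(\sqrt d)}$, by rescaling the data and guessing a Gaussian direction. Patel and Vempala (2026) obtain a similar exponent for polyhedra with a margin. Both concern noiseless classification, and RCS builds on their idea of guessing a region. Amplifying a $1/\sqrt d$ bias by intersecting random cuts goes back to Lovett (2016) and Rothvoss (2014). The weights in (3) are approximate Lewis weights, computed as in Cohen and Peng (2015).

The closest lower bound is the LWE-hardness of Massart halfspaces (Diakonikolas et al., 2022). We take from it the use of rejection sampling, mixed periods and a polynomial lift. That problem constrains only the sign of a regression function and the noise rate. Ours requires an exactly linear mean, with complete reports wherever an action is suboptimal. The packing step is a version of the modulus–dimension tradeoff of Brakerski et al. (2013), made exact in two moments by triangular dither (Gray and Stockham, 1993).

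## 7 Conclusion and Limitations

With iid contexts, suboptimal-action cutoffs suffice for square-root regret at every $c<1$. Under LWE they do not suffice for efficient learning, even with two actions and linear means. In that case the polynomial-time exponent is $1-\Theta(1/\sqrt d)$, up to a $\log\log T$ factor in the second term.

That factor remains open, as does the exponent for $K\ge3$ with $c>0$. The upper bounds use iid contexts and reports that identify their rounds. The lower bound is conditional and concerns the worst case. The constants in RCS are too large for practical use.

## Appendix A. Proof of Theorem 1

Assume $W_c<\infty$ and $K\ell\le T$, since otherwise the bound exceeds $T$. Let $f^*$ be the approximating function and write $S=S_{f^*}$. The set $S(x)$ contains every optimal action, and its members have gap at most $4\xi$. Measure poor coverage of $S$ by
$$v_\gamma(p)=\mathbb E_X\frac\gamma{\max_{i\in S(X)}p(i\mid X)+\gamma}\in[0,1].$$
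Let $m_0$ be the first epoch with $n_m\ge\max\{W_c,12\ell/K\}$. For $m\ge m_0$, property (1) holds and $\gamma_m=\sqrt{\ell/(3Kn_m)}$.

### A.1 One epoch

Fix $m\ge m_0$. Since $0\le g_s(i)\le2/\gamma$, we have $|\gamma z_s(f)/4|\le1/2$. Stationarity gives $\sum_fw_s(f)z_s(f)=0$, so the total weight stays $|\mathcal F|$. Write $z_s=z_s(f^*)$. From $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\sum_s(z_s-\gamma z_s^2/4)\le4\ell/\gamma.\tag{A1}$$

Condition on $p_m$, the earlier replayed samples and $X_s$. Drop these arguments and put $j=j_{f^*}(X_s)$. Jensen's inequality and $g\ge0$ give $z^2\le\sum_{i\notin S}q_i(g_j^2+g_i^2)$. Therefore
$$z-\gamma z^2/4\ge\sum_{i\notin S}q_i\big[(g_j-\gamma g_j^2/4)-(g_i+\gamma g_i^2/4)\big].\tag{A2}$$

Split $g_i=r_i+\beta_i$, where $\beta_i=6\gamma/(q_i+\gamma)\le1/\gamma$. Then $\gamma g_i^2/4\le\gamma r_i^2/2+\beta_i/2$. Also $\mathbb Er_i=\nu_ip_i/(p_i+\gamma)$ and $\mathbb Er_i^2\le\nu_i/(p_i+\gamma)$. Hence
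$$\mathbb E[g_i+\gamma g_i^2/4]\le\nu_i+\tfrac32\beta_i,\qquad\mathbb E[g_j-\gamma g_j^2/4]\ge\nu_j-\tfrac32\,\frac\gamma{p_j+\gamma}+\tfrac12\beta_j.$$

We bound the resulting terms in (A2). By (1), $\nu_j\ge\mu^*-4\xi$, while $\nu_i\le\mu^*-\alpha\Delta_i$ for $i\notin S$. Members of $S$ have gap at most $4\xi$, so
$$\sum_{i\notin S}q_i(\nu_j-\nu_i)\ge\alpha\sum_iq_i\Delta_i-4\xi.$$
Next, $\frac32\sum_iq_i\beta_i\le9\gamma K$. Finally, $\sum_{i\in S}q_i\le K\max_{i\in S}q_i$ gives
$$\tfrac12\beta_j\sum_{i\notin S}q_i\ge\frac{3\gamma}{\max_{i\in S}q_i+\gamma}-3\gamma K.$$
Since $p_j=\max_{i\in S}p_i$, averaging over the fresh context $X_s$ and then over the conditioning yields
$$\mathbb E[z_s-\gamma z_s^2/4]\ge\mathbb E\big[\alpha\,\mathrm{Reg}(q_s)+3v_\gamma(q_s)-\tfrac32v_\gamma(p_m)\big]-12\gamma K-4\xi.$$

Put $\rho_m=\mathbb E\,\mathrm{Reg}(p_m)$ and $v_m=\mathbb Ev_{\gamma_m}(p_m)$. The function $v_\gamma$ is nondecreasing in $\gamma$, and $\gamma_{m+1}\le\gamma_m$. Averaging over $s$ and using (A1),
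$$\alpha\rho_{m+1}+3v_{m+1}\le\tfrac32v_m+14\sqrt{K\ell/n_m}+4\xi.\tag{A3}$$

### A.2 Summation

Multiply (A3) by $2n_{m+1}=4n_m$ and sum over completed epochs $m\ge m_0$. The terms $6n_mv_m$ telescope. These epochs have $\sum n_m\le T/2$, and hence $\sum\sqrt{n_m}\le2.42\sqrt T$. Epochs $0,\dots,m_0$ contain fewer than $4n_{m_0}$ rounds. Thus
$$\alpha R_T\le10n_{m_0}+136\sqrt{KT\ell}+8\xi T.$$
Finally, $n_{m_0}\le\max\{1,2W_c,24\ell/K\}\le2W_c+6\sqrt{KT\ell}$. $\square$

## Appendix B. Proof of Theorem 2

### B.1 One search

Fix a search whose window is at least $W_c$. Since $\widehat V\in[0,K]$, it accepts at most $2K/\zeta$ rules. Every policy it examines lies in the class $\Pi$ of policies built from at most $3K/\zeta$ rules, each with at most $Jk$ arbitrary cut vectors.

By Sauer's lemma, one rule has at most $K^2[K(2n+1)^{d+1}]^{Jk}$ behaviors on $2n$ contexts. By (2), each of $K$, $d+1$ and $Jk$ is at most $2^{Jk}=\zeta^{-1/4}$. So the number $\Lambda$ of action patterns of $\Pi$ on $2n$ contexts satisfies $\log\Lambda\le12\zeta^{-7/4}\log(2n+1)$.

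Consider the three $[0,K]$-valued classes
$$K\widetilde Y\mathbf 1\{A=\pi(X)\},\qquad\nu_{\pi(X)}(X),\qquad\Delta_{\pi(X)}(X)\qquad(\pi\in\Pi).$$
By symmetrization and Hoeffding's inequality, all their empirical means are within $\zeta/8$ of their expectations, except with probability
$$12\Lambda\exp\big(-n\zeta^2/(512K^2)\big)\le\zeta.$$
The last step uses $n=\zeta^{-5}$ and $\zeta\le16^{-300}$. The first two classes have equal expectations, so on this event $|\widehat V-\overline V|\le\zeta/4$ throughout $\Pi$.

Condition on such a sample. By Lemma 2, whenever the empirical regret exceeds $\varepsilon$, each draw is accepted with probability at least $\zeta$. The search therefore stops at such a policy with probability at most $(3K/\zeta)e^{-1/\zeta}\le\zeta$. Its output satisfies
$$\mathbb E\,\mathrm{Reg}(\pi)\le\varepsilon+3\zeta.\tag{B1}$$

### B.2 Running time and precision

If $n>T$, no search is run. Otherwise there are $O(\log T)$ searches, each drawing at most $n$ rules.

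The map $\Phi$ is monotone and satisfies $\Phi(tw)=\sqrt t\,\Phi(w)$. Each iteration therefore halves, at least, the quantity $\max_s|\log(\Phi_s(w)/w_s)|$. Since $1\le\|v_s\|^2\le5$, we have $(5n)^{-1}\le\Phi_s(\mathbf 1)^2\le1$. Thus (3) is reached in $O(\log\log n)$ iterations, with all weights at least $1/\mathrm{poly}(n)$. This remains true if each iterate is rounded to relative precision $0.01$.

A Gaussian vector affects the search only through the signs of $\langle g,v_s\rangle$, whose standard deviations are at least $1/\mathrm{poly}(n)$. Rounding these vectors to polynomially many bits changes the search with probability at most $\zeta$. Rounded rules still define policies in $\Pi$. So RCS is polynomial-time, and (B1) holds with $4\zeta$ in place of $3\zeta$.

### B.3 Regret

The first search with window at least $W_c$ occurs by round $2(n+W_c)$. Each later round costs at most $\varepsilon+4\zeta\le2\varepsilon$ in expectation. Finally, $k\le72\sqrt d\log(1/\delta)$ gives $n\le\delta^{-1000J\sqrt d}$. $\square$

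## Appendix C. Proof of Theorem 3

Notation in this appendix is independent of the algorithms. Let $N=nk$ be sufficiently large, with $n\ge3$ and $d\ge n^2+2$. Put
$$H=q^k,\quad G=nqH,\quad Z=2N^2,\quad\eta=\tfrac1{100},\quad\lambda=\eta/G^3,\quad T'=\min\{T,D_*\}.$$

**Proposition C.1 (reduction).** Suppose a learner has $R_T\le\eta G^{-4}T'$ throughout $\mathcal L(d,D_*)$. Suppose it is implemented by a randomized circuit of size $\Sigma$ on contexts with $O(\log G)$-bit rational entries. Then there is a distinguisher of size $G^2(\Sigma+T)\,\mathrm{poly}(N,d)$, provided this size is at most $2^{N/2}$.

A draw from $\chi$ leaves $[-N,N]$ with probability at most $2e^{-N/2}$. We may therefore condition $\chi$ on this interval, at total variation cost $o(1)$ over the secret and all samples. The conditioned law is still symmetric. Fix any secret with $\|s\|_\infty\le N$, and index its coordinates as $s_{li}$, with $l\le n$ and $i\le k$. Define $S\in\mathbb Z^n$ by
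$$S_l=\sum_is_{li}q^{i-1},\qquad\text{so that}\quad|S_l|\le H/4.$$

### C.1 Packing with exact moments

Let $M_j=H(nH+j)$ for $j=0,\dots,H$, and $M=M_0$. Then $M/M_j\ge n/(n+1)\ge3/4$. Let $\mathcal B=\{z\in\mathbb Z^n:\|z\|_\infty<M/2\}$ and $y=\langle S,z\rangle$. On $\mathcal B$ we have $|y|\le nHM/8$.

**Lemma C.2 (packing).** An efficient procedure, which does not use $s$, turns LWE samples into triples $(j,z,b)$ with the following law. The variables $j\in\{0,\dots,H\}$ and $z\in\mathcal B$ are independent and uniform, and $b$ is congruent modulo $q$ to an integer
$$V=qy/M_j+e',\qquad|e'|\le Z,\quad\mathbb E[e'\mid j,z]=0,\quad\mathbb E[e'^2\mid j,z]=\sigma^2,\tag{C1}$$
where $\sigma^2$ depends only on $s$. If the input pairs are uniform, then $b$ is uniform and independent of $(j,z)$.

**Proof.** Write $\lfloor t\rceil=\lfloor t+1/2\rfloor$. Let $\omega$ be the sum of two independent uniform variables on $[-\frac12,\frac12]$. For $|t|\le\frac12$, the integer $\lfloor t+\omega\rceil$ equals $\pm1$ with probability $(\frac12\pm t)^2/2$, and is zero otherwise. Hence, for every real $t$, the error $\lfloor t+\omega\rceil-t$ has mean zero, variance $1/4$ and magnitude at most $3/2$.

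Draw $j$ uniformly. Take a sample $(a,b)$ and independent copies $\omega_{li}$ of $\omega$. We construct $z_l\in\mathbb Z/M_j\mathbb Z$ such that
$$a_{li}\equiv\lfloor q^iz_l/M_j+\omega_{li}\rceil\pmod q\qquad(i=1,\dots,k).\tag{C2}$$
Each residue has a unique expansion $z_l=\sum_im_iM_j/q^i+m'$, with $0\le m_i<q$ and $0\le m'<M_j/H$. Modulo $q$, the right side of (C2) is $m_i$ plus a function of $\omega_{li}$, $m_{i+1},\dots,m_k$ and $m'$. Draw $m'$ uniformly and solve for $m_k,\dots,m_1$ in turn.

For fixed $\omega$, this is a bijection from $(a_{l1},\dots,a_{lk},m')$ to $z_l$. So $z$ is uniform modulo $M_j$ and independent of $\omega$ and the LWE error $e$.

Accept if $z$ has a representative in $\mathcal B$, and use that representative. Otherwise repeat with the same $j$ and fresh randomness. The acceptance probability is at least $((M-1)/M_j)^n\ge1/4$. After acceptance, $z$ is uniform on $\mathcal B$ and independent of $(j,\omega,e)$.

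Multiply (C2) by $s_{li}$ and sum. This gives (C1), where $e'$ is $e$ plus the rounding errors weighted by the $s_{li}$. Thus $|e'|\le N+\frac32N^2\le Z$ and $\sigma^2=\mathbb Ee^2+\|s\|^2/4$. The procedure never reads $b$, which proves the last claim. $\square$

Represent $b$ in $(-q/2,q/2)$, so that $|b|\le|V|\le G/4$. Call a triple *small* if $|b|\le6Z$, and *large* otherwise. Call it *aliased* if it is small and $b\ne V$.

**Lemma C.3 (aliasing forces large labels).** If $\Pr(\text{aliased}\mid z)>0$, then $\Pr(\text{large}\mid z)\ge1/(H+1)$.

**Proof.** Suppose $\Pr(\text{large}\mid z)<1/(H+1)$. Then a small triple is possible for every $j$. So each $y/M_j$ is within $\varrho=7Z/q$ of an integer. Consecutive values differ by at most $|y|H/M^2\le1/8$, so all these integers coincide. Therefore
$$\frac{|y|}{(n+1)M}=\Big|\frac y{M_0}-\frac y{M_H}\Big|\le2\varrho.$$
This gives $|V|\le14(n+1)Z+Z<q/2$ surely. Hence $b=V$, and aliasing is impossible. $\square$

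### C.2 An exactly linear instance

Each round uses a fresh triple. The context, padded with zeros to dimension $d$, is
$$x_1=\Big(\frac34,\ \frac14,\ \frac{zz^\top}{nM^2}\Big),\qquad x_2=\Big(\frac34,\ 0,\ 0\Big).$$
Feedback is simulated without the secret:

- Action 2 reports a fair coin at once.
- If the triple is small, action 1 reports at once a Bernoulli reward of mean $\frac12+\lambda(b^2-5Z^2)$.
- If the triple is large, action 1 is silent with probability $\eta$, and otherwise reports a fair coin at once.

**Lemma C.4 (realizability).** On LWE inputs, this is the immediate feedback of an instance in $\mathcal L(d,D_*)$ with
$$\mu_1=\tfrac12+\lambda\big(\mathbb E[V^2\mid z]-5Z^2\big),\qquad\mu_2=\tfrac12.$$
If $\Pr(\text{large}\mid z)>0$, then $\Delta_2\ge\lambda$. On the set $\mathcal C=\{z:q|y|/M\le Z\}$, every triple is small and $\Delta_1\ge\lambda$. Moreover, $\Pr(z\in\mathcal C)\ge4/G$.

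**Proof.** *Linearity.* By (C1), $\mathbb E[V^2\mid z]=\phi y^2+\sigma^2$, where $\phi=\mathbb E[q^2/M_j^2]\le q^2/M^2$. So $\mu_i=\langle\theta,x_i\rangle$ for
$$\theta=\Big(\frac23,\ 4\lambda(\sigma^2-5Z^2),\ \lambda\phi nM^2SS^\top\Big).$$
The last two blocks have norms at most $20\lambda Z^2$ and $\lambda G^2/16$, so $\|\theta\|\le1$. The matrix block of $x_1$ has norm at most $1/4$, so $\|x_1\|\le1$.

*The withheld outcomes.* Given $z$, let $o$ be the probability that action 1 reports a one at once. Let $h=\eta\Pr(\text{large}\mid z)$ be its probability of silence. Then
$$\mu_1-o=\mathbb E\Big[\mathbf 1_{\rm aliased}\,\lambda(V^2-b^2)+\mathbf 1_{\rm large}\big(\tfrac\eta2+\lambda(V^2-5Z^2)\big)\ \Big|\ z\Big].$$
Both terms are nonnegative because $|V|\ge|b|$. Also $\lambda V^2\le\eta/(4(H+1))$. By Lemma C.3,
$$0\le\mu_1-o\le\frac{\eta\Pr(\text{aliased}\mid z)}{4(H+1)}+\frac{3\eta}4\Pr(\text{large}\mid z)\le h.$$
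If $h=0$, then $\mu_1=o$. Otherwise, give the silent outcomes delay $D_*$ and Bernoulli mean $(\mu_1-o)/h\in[0,1]$. In both cases action 1 has mean exactly $\mu_1$.

*Gaps.* If a large triple is possible at $z$, then $q|y|/M>5Z$. Hence $|V|\ge\frac34\cdot5Z-Z$ surely, and $\mu_1-\mu_2\ge2\lambda Z^2\ge\lambda$. Thus only a strictly optimal action is ever silent, and then with probability at most $\eta$. On $\mathcal C$ we have $|V|\le2Z$, so the triple is small and $\mu_2-\mu_1\ge\lambda$. The means depend on $z$ only through the context, so the defining properties of $\mathcal L(d,D_*)$ also hold given the context.

*Mass of $\mathcal C$.* Assume $S\ne0$, since otherwise $\mathcal C=\mathcal B$. Let $U$ be independent and uniform on $[-\frac12,\frac12]^n$. Then $z+U$ is uniform on a centered cube of side at most $M$. So $\langle S,z+U\rangle$ has a symmetric unimodal density supported in $[-nHM/8,nHM/8]$. It lies in $[-M/(2q),M/(2q)]$ with probability at least $4/G$. Since $|\langle S,U\rangle|\le nH/8\le M/(2q)$, this event implies $z\in\mathcal C$. $\square$

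### C.3 The distinguisher

Run the learner, with horizon $T$, for $T'$ simulated rounds. No withheld outcome is due in these rounds. Put $p_0=(12Z+1)/q\le1/2$ and
$$\Gamma=\frac1{T'}\sum_{t\le T'}\mathbf 1\{A_t=2\}\big(\mathbf 1\{|b_t|\le6Z\}-p_0\big)\in[-1,1].$$
On uniform inputs, $b_t$ is uniform and independent of $A_t$. Hence $\mathbb E\Gamma=0$.

On LWE inputs, $A_t$ is independent of $b_t$ given $z_t$. Let $\psi(z)=\Pr(\text{small}\mid z)-p_0\ge-1/2$. By Lemma C.4, on $\mathcal C$ we have $\psi\ge1/2$ and $\Delta_1\ge\lambda$. Wherever $\psi<0$, we have $\Delta_2\ge\lambda$. For either action $A$, therefore,
$$\mathbf 1\{A=2\}\,\psi(z)\ge\frac12\mathbf 1_{\mathcal C}(z)-\frac{\Delta_A}{2\lambda}.$$
Taking expectations gives
$$\mathbb E\Gamma\ge\frac2G-\frac{R_T}{2\lambda T'}\ge\frac1G.$$

Average $\Gamma$ over $O(G^2)$ independent runs, and accept if the average exceeds $1/(2G)$. By Hoeffding's inequality, each error probability is at most $0.1$, for every fixed secret.

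All random choices are discrete, because (C2) depends on $\omega_{li}$ only through $\lfloor2M_j\omega_{li}\rfloor$. Implement each choice to total variation error $2^{-N}$, and end each rejection loop after $N^2$ attempts. This changes the acceptance probabilities by $o(1)$, and proves Proposition C.1. $\square$

### C.4 Choice of parameters

For (i), take $k=1$ and $N=n=\lfloor\sqrt{d-2}\rfloor$. Then $G=nq^2\le4d^{9/2}$, so $\eta G^{-4}\ge d^{-19}$ for large $d$. For $T\le d^p$, a learner violating (i) gives a distinguisher of size $\mathrm{poly}(N)$. This contradicts Assumption P.

For (ii), let $N_0=\lceil C_1\log T\rceil$ for a constant $C_1$ chosen below. Put
$$n=\min\{N_0,\lfloor\sqrt{d-2}\rfloor\},\qquad k=\lceil N_0/n\rceil.$$
Then $N\in[N_0,2N_0]$, and for large $T$,
$$\log G=O(k\log N)=O\big((1+\log T/\sqrt d)\log\log T\big).\tag{C3}$$
By (C3), it suffices to show that $\sup R_T\ge\eta G^{-4}T'$.

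Suppose first that $G^4>T$. Then the target is below $\eta$. Take immediate reports, contexts $(e_1,e_2)$ and $\theta\in\{e_1,e_2\}$. On one of these two instances, the first round alone costs at least $1/2$.

Now suppose that $G^4\le T$. The contexts then have $O(\log T)$-bit entries. Since $d\le T$, the size in Proposition C.1 is at most $T^{p}$ for large $T$, where $p$ depends only on the learner's running-time bound. Choose $C_1$ so that $T^p\le2^{\min\{\beta_0,1/2\}N_0}$. A learner with $\sup R_T<\eta G^{-4}T'$ would then contradict Assumption E. $\square$
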